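# The Exact Convergence–Accuracy Frontier of Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Charles and Konečný (2021) showed that local update methods trade convergence against accuracy on quadratic losses. We determine how far any federated protocol can improve this trade-off. Let $D$ be the initial excess loss, and let $\Gamma$ be the gap between the global minimum and the average of the clients' minima. For $L$-smooth, $\mu$-strongly convex clients, $0\le a\le 1$ and $b\ge0$, an excess loss of $a^2D+b^2\Gamma$ can be guaranteed in $T$ rounds if and only if

$$1-a^2\le\tanh(T\delta)\Big(\sqrt{1-a^2+b^2}+ab\sqrt{\mu/L}\Big),\qquad \delta=\log\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}.$$

For quadratic clients the condition is the same, with $\sqrt{\mu/L}$ replaced by $1$. The two frontiers share their endpoints and differ everywhere else. Both are attained by explicit methods that average one vector per round. In high dimension $d$, no randomized protocol using $o(d^2)$ bits improves on them.

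## 1 Introduction

In federated learning, clients reduce communication by optimizing their own losses between rounds (McMahan et al., 2017). Charles and Konečný (2021) proved that on quadratics, such *local update methods* minimize a surrogate loss. More local work improves the conditioning of the surrogate and moves its minimizer. Their error bound therefore has a convergence term, which depends on the initial point, and an accuracy term, which depends on the disagreement between clients. They compare methods through the resulting Pareto frontiers, and leave non-quadratic losses and post-adaptation accuracy open.

Wang (2026) recently found the least fixed-point bias compatible with a given surrogate condition number, under a bound on gradient heterogeneity. That frontier concerns one fixed update rule applied to quadratics. It does not cover client state or changing rules, and it does not establish optimality after finitely many rounds.

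For more general algorithms, the known bounds are not exact. Arjevani and Shamir (2015) proved that order $\sqrt{L/\mu}\,\log(1/\epsilon)$ rounds are needed under a linear-span assumption. Woodworth et al. (2020) and Patel et al. (2024) studied how such bounds depend on heterogeneity. Hou et al. (2022) bounded the error in terms of both initial loss and gradient heterogeneity, with upper and lower bounds that differ by a power of $L/\mu$. FedSplit (Pathak and Wainwright, 2020) has the linear rate of Peaceman–Rachford splitting (Giselsson and Boyd, 2017). None of these results determines the best convergence term for a given accuracy term.

**Contributions.** We determine this trade-off for every number of rounds and every condition number.

1. We give the exact Pareto frontier for smooth, strongly convex clients. It is attained by a new proximal method.
2. We give the exact frontier for quadratic clients, which is a line segment. Only the first round needs local optimization.
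3. We show that quadratics are worst-case instances at the two ends of the frontier and nowhere else. In between, the worst case needs just one change of curvature per client.
4. We give the suboptimality $\Delta$ of Charles and Konečný an operational meaning. Matching the limiting accuracy of such a method takes exactly $\lceil\log(1/\Delta)/\delta\rceil$ rounds.

Our proofs use several earlier ideas. The quadratic method uses the Chebyshev recurrence (Golub and Varga, 1961), and following a local phase by a global one is the idea of Hou et al. (2022). The general upper bound sums interpolation inequalities, as in performance estimation (Drori and Teboulle, 2014; Taylor et al., 2017). The hard instance builds on the alternating path of Arjevani and Shamir (2015). We hide it in random matrices, in the spirit of quiet planting (Bandeira et al., 2020), and argue round by round as in pointer chasing (Nisan and Wigderson, 1993).

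**Notation.** We write $\|\cdot\|$ for Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For $0<\mu<L$ and $T\ge1$, set

$$\kappa_0=\frac L\mu,\qquad \rho_0=\frac{\sqrt{\kappa_0}-1}{\sqrt{\kappa_0}+1},\qquad \delta=\log\frac1{\rho_0},\qquad \theta=\tanh(T\delta).$$

## 2 Problem Setup

A *population* consists of a distribution $\mathcal P$ on finitely many clients and a loss $f_i:\mathbb R^d\to\mathbb R$ for each client. The overall loss is $f=\mathbb E_{i\sim\mathcal P}f_i$.

**Assumption 1.** Every $f_i$ is $L$-smooth and $\mu$-strongly convex.

Let $c_i$ minimize $f_i$, let $x^*$ minimize $f$, and put $f^*=f(x^*)$. The population is *quadratic* if each $f_i$ has a constant Hessian $A_i$. For an initial point $x_0$, define

$$D=f(x_0)-f^*,\qquad \Gamma=f^*-\mathbb E_i f_i(c_i).$$

The quantity $\Gamma$ is a standard measure of heterogeneity (Li et al., 2020). The assumption $\|c_i\|\le C$ of Charles and Konečný implies $\Gamma\le LC^2/2$. We study guarantees of the form

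$$f(x_T)-f^*\le a^2D+b^2\Gamma. \tag{1}$$

This has the same two-term form as their Corollary 1, with error measured in loss rather than distance.

By scaling and translating, we assume throughout that $\mu L=1$ and $x_0=0$. Then

$$\mu=\kappa_0^{-1/2}=\tanh\frac\delta2,\qquad \frac{L+\mu}2=\coth\delta,\qquad \frac{L-\mu}2=\frac1{\sinh\delta}. \tag{2}$$

### 2.1 Protocols

In each round of a *protocol*, all clients simultaneously broadcast a message. A message may be any function of the sender's loss, all earlier messages and shared randomness. After $T$ rounds, the server computes $x_T$ from the messages and the randomness. Local computation is unrestricted, and $\mu$, $L$ and $T$ are known.

An *averaging method* is a deterministic protocol in which each client sends one vector of $\mathbb R^d$ per round, and only the $\mathcal P$-average of these vectors is used.

## 3 The Convergence–Accuracy Frontier

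We treat two classes of populations together. Set $s=1$ for quadratic populations, and $s=\kappa_0^{-1/2}$ for all populations satisfying Assumption 1. For $0\le a\le1$ and $b\ge0$, consider the condition

$$1-a^2\le\theta\,(\omega+s\,ab),\qquad\text{where }\ \omega=\sqrt{1-a^2+b^2}. \tag{3}$$

**Theorem 1.** *Fix $T$, $\kappa_0$ and one of the two classes.*

*(i) If (3) holds, some averaging method satisfies (1) on every population in the class.*

*(ii) If (3) fails, there are $\epsilon>0$ and, for each even $d$, a random population of two equally weighted clients in the class with the following property. For any sequence of $T$-round protocols using $o(d^2)$ bits, with probability tending to one as $d\to\infty$,*

$$D\le1,\qquad \Gamma\le1,\qquad f(x_T)-f^*\ge a^2D+b^2\Gamma+\epsilon.$$

The methods in (i) fit the bit budget of (ii). For two equally weighted clients with $D,\Gamma\le1$, their messages are bounded and their updates are Lipschitz, with constants independent of $d$. Rounding each message to $O(d)$ bits therefore preserves (1) up to any fixed additive error.

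We call $(a,b)$ a *frontier point* if $a<1$ and (3) is an equality. The right side of (3) increases strictly and without bound in $b$. For $b=0$, condition (3) says that $a\ge1/\cosh(T\delta)$. So there is exactly one frontier point for each $a\in[0,1/\cosh(T\delta)]$. In both classes the endpoints are

$$\Big(\frac1{\cosh(T\delta)},\,0\Big)\qquad\text{and}\qquad\Big(0,\,\frac1{\sinh(T\delta)}\Big).$$

For quadratics the frontier is the segment

$$a\cosh(T\delta)+b\sinh(T\delta)=1. \tag{4}$$

Indeed, (4) gives $\omega=(\cosh(T\delta)-a)/\sinh(T\delta)$, and hence $\theta(\omega+ab)=1-a^2$.

## 4 Optimal Methods and Hard Populations

### 4.1 Quadratic Losses

Let $m_t=a\cosh(t\delta)+b\sinh(t\delta)$, $\bar c=\mathbb E_ic_i$ and $\mathcal G(x)=x-\frac2{L+\mu}\nabla f(x)$. Define iterates by

$$
\begin{aligned}
m_1x_1&=a\cosh(\delta)\,\mathcal G(x_0)+b\sinh(\delta)\,\bar c,\\
m_{t+1}x_{t+1}&=2\cosh(\delta)\,m_t\,\mathcal G(x_t)-m_{t-1}x_{t-1}.
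\end{aligned}\tag{5}
$$

The first round mixes a gradient step with one-shot averaging. Later rounds are gradient steps with server momentum.

**Theorem 2.** *Let $a,b\ge0$, not both zero. On every quadratic population and for every $t\ge1$, the iterates (5) satisfy*

$$f(x_t)-f^*\le\frac{a^2D+b^2\Gamma}{m_t^2}.$$

On the segment (4) we have $m_T=1$, which gives (1).

### 4.2 General Losses

Fix a frontier point for $s=\mu$. Put $\beta=(1-\mu^2)^{-1/2}$ and

$$p_i(y)=\beta\big(y-\mu\nabla f_i(y)\big),\qquad q_i(y)=\beta\big(\nabla f_i(y)-\mu y\big).$$

Define

$$\tau_0=\frac{1-a^2}\omega,\qquad \tau_t=\tanh\big((T-t+\tfrac12)\delta\big),\qquad \nu_t=\tau_{t-1}-\tau_t\qquad(1\le t\le T).$$

In the algorithm below, each client keeps its own $P_t,Q_t,u_t,y_t\in\mathbb R^d$.

> **Algorithm 1.**
>
> Client $i$ sets $P_0=a^2p_i(0)$, $\;Q_0=b^2q_i(c_i)/\omega$ and $u_1=-(P_0+Q_0)/\nu_1$.
>
> For $t=1,\dots,T$:
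>
> 1. Client $i$ solves $\omega p_i(y_t)+q_i(y_t)=u_t$ for $y_t$.
> 2. It sets $P_t=P_{t-1}+\nu_t\omega\,p_i(y_t)$ and $Q_t=Q_{t-1}+\nu_t\,q_i(y_t)$.
> 3. The server broadcasts $\bar z_t=\mathbb E_i[P_t-Q_t]$.
> 4. Client $i$ sets $u_{t+1}=\big[(L-\mu)\bar z_t-(L-\tau_t)P_t-(\mu-\tau_t)Q_t\big]/(1-\tau_t^2)$.
>
> Return $x_T=\beta\bar z_T$.

The equation in step 1 is $(1-\omega\mu)\nabla f_i(y)+(\omega-\mu)y=u_t/\beta$. At a frontier point, $\theta\omega\le1-a^2\le\min\{1,\omega^2\}$, so $\mu<\theta\le\omega\le1/\theta<1/\mu$. Step 1 is therefore a proximal step, with the same parameter $(\omega-\mu)/(1-\omega\mu)>0$ in every round. Lemma 3 in the appendix shows that $\nu_1>0$.

**Theorem 3.** *Algorithm 1 satisfies (1) on every population satisfying Assumption 1.*

### 4.3 Hard Populations

Fix a frontier point with $a,b>0$, for either value of $s$. We first construct a *template* population in dimension $k=2T+1$. Define

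$$
V(v)=-\omega(v-1)+\frac b{2a}(v-1)^2\cdot\begin{cases}s,&v\le1,\\ 1/s,&v>1,\end{cases}
$$

and choose $\varphi\in(0,\pi/2)$ with $\tan^2\varphi=sb/(\mu a)$. The function

$$\chi(z)=V(z\cot\varphi)-\tfrac\mu2z^2$$

is affine if $s=1$. If $s=\mu$, it is continuously differentiable, with curvature $0$ on one half-line and $L-\mu$ on the other.

Take an orthonormal basis $e_{-T+1},\dots,e_{T-1},e',e''$ of $\mathbb R^k$, and put

$$e_{\pm T}=\cos\varphi\,e'\pm\sin\varphi\,e'',\qquad n_\pm=\sin\varphi\,e'\mp\cos\varphi\,e''.$$

There are two equally weighted clients, $+$ and $-$. They are associated with the orthonormal bases

$$(e_{-T+1},\dots,e_T,n_+)\qquad\text{and}\qquad(e_{-T},\dots,e_{T-1},n_-).$$

Let $\hat J_i$ fix $n_i$ and swap the other $2T$ vectors of client $i$'s basis in consecutive pairs. Define

$$\hat f_i(u)=\frac12\Big\langle u,\Big(\coth(\delta)I-\frac{\hat J_i}{\sinh\delta}\Big)u\Big\rangle+\chi(\langle n_i,u\rangle). \tag{6}$$

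By (2), the matrix in (6) has eigenvalues $\mu$ and $L$, and $n_i$ has eigenvalue $\mu$. So the template belongs to the required class. Hats denote quantities of the template.

**Lemma 1.** *We have $\hat D,\hat\Gamma>0$ and*

$$\min_{u\perp e_0}\hat f(u)-\hat f^*=a^2\hat D+b^2\hat\Gamma.$$

The clients own alternate edges of the path $e_{-T},\dots,e_T$. Each round reveals one more vertex at each end, so $e_0$ is still unknown after $T$ rounds. Appendix B makes this precise for arbitrary messages.

**Theorem 4.** *For every $\epsilon>0$ there are random populations of two equally weighted clients in the class, one for each even $d$, with the following property. For any sequence of $T$-round protocols using $o(d^2)$ bits, with probability tending to one,*

$$|D-\hat D|\le\epsilon,\qquad|\Gamma-\hat\Gamma|\le\epsilon,\qquad f(x_T)-f^*\ge a^2\hat D+b^2\hat\Gamma-\epsilon.$$

*Proof of Theorem 1.* If (3) holds, then $(a,b)$ is coordinatewise at least some frontier point, and Theorem 2 or 3 applies. If (3) fails, it still fails after $a$ is slightly increased. Hence there is a frontier point $(a',b')$ with $a'>a$ and $b'>b$. Apply Theorem 4 to this point with small $\epsilon$. Finally, replace $f_i(x)$ by $\lambda^2f_i(x/\lambda)$ for a small constant $\lambda>0$, so that $D,\Gamma\le1$. ∎

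## 5 Comparing with Local Update Methods

**The meaning of $\Delta$.** On quadratics, a local update method with fixed hyperparameters sends $h(A_i)\nabla f_i(x)$ for a scalar function $h$. Its limit $\tilde x$ is the zero of the average message. Consider FedAvg, FedProx or MAML with more than one gradient per round and a positive client learning rate in the range analyzed by Charles and Konečný. Then $h$ is positive and decreasing on $[\mu,L]$. Their surrogate condition number bound and suboptimality are

$$\kappa=\frac{Lh(L)}{\mu h(\mu)}\in[1,\kappa_0),\qquad\Delta=\frac{\sqrt{\kappa_0}-\sqrt\kappa}{\sqrt{\kappa_0}+\sqrt\kappa}.$$

The classical Kantorovich inequality translates $\Delta$ into our terms.

**Lemma 2.** *The least $b$ such that $f(\tilde x)-f^*\le b^2\Gamma$ on all quadratic populations is $b_\Delta=2\Delta/(1-\Delta^2)$.*

**Corollary 1.** *In either class, the least number of rounds in which $f(x_T)-f^*\le b_\Delta^2\Gamma$ can be guaranteed, in the sense of Theorem 1, is*

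$$T_\Delta=\Big\lceil\frac{\log\Delta}{\log\rho_0}\Big\rceil.$$

*We always have $T_\Delta\ge\sqrt\kappa$. If $\kappa\le\kappa_0/4$, then $T_\Delta\le\lceil1.1\sqrt\kappa\rceil$.*

With server momentum, a local update method needs order $\sqrt\kappa$ rounds for each constant-factor reduction of its distance to $\tilde x$. Corollary 1 shows that no protocol can guarantee the same limiting accuracy in fewer than $\sqrt\kappa$ rounds. For $\kappa\le\kappa_0/4$, about that many rounds suffice in total, from any initial point and for non-quadratic losses.

**Quadratic and general losses.** At the ends of the frontier, general losses cost nothing extra. In particular, Algorithm 1 with $b=0$ has exactly the Chebyshev guarantee $D/\cosh^2(T\delta)$. Deterministic methods that only evaluate $f$ and $\nabla f$ once per round cannot match this for large $T$. In high dimension, their worst-case error over $\|x_0-x^*\|\le R$ is at least $\frac\mu2(1-\kappa_0^{-1/2})^{2T}R^2$ (Drori and Taylor, 2022).

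When $ab>0$, condition (3) separates the two classes strictly. For example, the best guarantee with $a=b$ is

$$f(x_T)-f^*\le\frac{1-\theta}{1+s\theta}\,(D+\Gamma).$$

For quadratics the coefficient is $\rho_0^{2T}$. For general losses it is larger by the factor $(1+\theta)/(1+\theta/\sqrt{\kappa_0})$, which can be arbitrarily close to $2$. With $\kappa_0=4$ and one round, the two coefficients are $1/9$ and $1/7$.

**Post-adaptation accuracy.** Suppose each quadratic client fine-tunes the model with $K$ gradient steps of size $\gamma\in(0,1/L)$. Its post-adaptation loss is quadratic with Hessian $\psi(A_i)$, where $\psi(\lambda)=\lambda(1-\gamma\lambda)^{2K}$. Write $\psi([\mu,L])=[\mu',L']$. Every symmetric matrix with spectrum in $[\mu',L']$ equals $\psi(A)$ for some admissible $A$. So (4), with $\kappa_0$ replaced by $L'/\mu'$, is the exact frontier when $f$, $D$ and $\Gamma$ are measured after adaptation.

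## 6 Limitations and Discussion

We count rounds and place no limit on local work. The upper bounds assume full participation, exact local solves and known $\mu$ and $L$. Algorithm 1 also depends on $T$ and keeps state at the clients. The lower bound fixes $T$ and $\kappa_0$ while $d$ grows, and we have not optimized the required dimension. Additional assumptions, such as similarity of the Hessians, can allow better guarantees.

It remains open to find the frontier under a fixed budget of local gradient steps, and to decide whether stateless averaging methods can attain the general frontier.

## A Omitted Proofs

### A.1 Proof of Theorem 2

Let $A=\mathbb E_iA_i$ and $J=\cosh(\delta)I-\sinh(\delta)A$. By (2),

$$\|J\|\le1,\qquad I-J^2=\sinh^2(\delta)\big((L+\mu)A-A^2-I\big).$$

We first show that for every $v\in\mathbb R^d$,

$$\sinh(\delta)\,\langle v,A^{1/2}(\bar c-x^*)\rangle\le\sqrt{2\Gamma}\,\|(I-J^2)^{1/2}v\|. \tag{7}$$

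We have $\mathbb E_iA_i(c_i-x^*)=0$ and $\mathbb E_i\|A_i^{1/2}(c_i-x^*)\|^2=2\Gamma$. With $w=A^{1/2}v$, Cauchy–Schwarz gives

$$\langle w,\bar c-x^*\rangle=\mathbb E_i\big\langle(A_i^{-1}-A^{-1})w,\,A_i(c_i-x^*)\big\rangle\le\sqrt{2\Gamma}\,\big\langle w,(\mathbb E_iA_i^{-1}-A^{-1})w\big\rangle^{1/2}.$$

Since $A_i^{-1}\preceq(L+\mu)I-A_i$, this proves (7).

Now put $z_t=m_t(x_t-x^*)$. We have $\cosh(\delta)(\mathcal G(x)-x^*)=J(x-x^*)$, so (5) gives

$$z_1=Jz_0+b\sinh(\delta)(\bar c-x^*),\qquad z_{t+1}=2Jz_t-z_{t-1}.$$

In terms of the Chebyshev polynomials $\mathsf T_t$ and $\mathsf U_t$ of the first and second kinds,

$$z_t=a\,\mathsf T_t(J)(x_0-x^*)+b\sinh(\delta)\,\mathsf U_{t-1}(J)(\bar c-x^*).$$

For a unit vector $v$, (7) yields

$$\langle v,A^{1/2}z_t\rangle\le a\sqrt{2D}\,\|\mathsf T_t(J)v\|+b\sqrt{2\Gamma}\,\|(I-J^2)^{1/2}\mathsf U_{t-1}(J)v\|.$$

The squares of the two norms sum to one, because $\mathsf T_t(x)^2+(1-x^2)\mathsf U_{t-1}(x)^2=1$. Hence $\frac12\|A^{1/2}z_t\|^2\le a^2D+b^2\Gamma$. ∎

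### A.2 Proof of Theorem 3

We work in the space $\mathcal H$ of tuples $y=(y^i)_i$, with inner product $\mathbb E_i\langle y^i,\tilde y^i\rangle$. We identify $\mathbb R^d$ with the constant tuples, and let $\Pi$ be the orthogonal projection onto them. The function $F(y)=\mathbb E_if_i(y^i)$ is $L$-smooth and $\mu$-strongly convex, with minimizer $c=(c_i)_i$.

The maps $p,q$ act clientwise, and the variables of Algorithm 1 are elements of $\mathcal H$. In this subsection, $p_t=p(y_t)$ and $q_t=q(y_t)$.

Let $\Lambda=\mu\Pi+L(I-\Pi)$, so that $\Lambda+\Lambda^{-1}=(L+\mu)I$. For $1\le t\le T$, define positive definite operators on $\mathcal H^2$ by

$$\Sigma_t=\begin{pmatrix}\Lambda^{-1}&\tau_t\\ \tau_t&\Lambda\end{pmatrix},\qquad\Sigma_t^{-1}=\frac1{1-\tau_t^2}\begin{pmatrix}\Lambda&-\tau_t\\-\tau_t&\Lambda^{-1}\end{pmatrix}.$$

Our potential is $\Psi_t=\langle(P_t,Q_t),\Sigma_t^{-1}(P_t,Q_t)\rangle$. For any $r\in\mathcal H$,

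$$\big\langle(r,-r),\Sigma_t^{-1}(r,-r)\big\rangle=\frac{L+\mu+2\tau_t}{1-\tau_t^2}\,\|r\|^2. \tag{8}$$

The frontier equation enters through the first round.

**Lemma 3.** *We have $\nu_1>0$ and*

$$2\omega\nu_1\langle p_1,q_1\rangle+\Psi_1\le L\big(a^2\|p(0)\|^2+b^2\|q(c)\|^2\big).$$

*Proof.* Let $N=1-a^2=\theta\omega+\theta\mu ab$. Since $\tau_1=(\theta-\mu)/(1-\theta\mu)$,

$$\eta:=L\omega\nu_1=\theta ab+\frac{1-\theta^2}{1-\theta\mu}\,\omega,\qquad \xi:=\mu\,\frac{L+\mu+2\tau_1}{1-\tau_1^2}=\frac{1-\theta^2\mu^2}{1-\theta^2}.$$

As $\omega>ab$, we have $\eta>ab\ge0$. In particular $\nu_1>0$.

The choice of $u_1$ gives $Q_1=-P_1$. Write $P=P_1$, $X=a\,p(0)$ and $Y=-b\,q(c)$. Then

$$\omega\nu_1p_1=P-aX,\qquad\omega\nu_1q_1=-(\omega P-bY).$$

By (8), the claim is equivalent to

$$\|X\|^2+\|Y\|^2+\frac2\eta\langle P-aX,\,\omega P-bY\rangle\ge\xi\|P\|^2.$$

Because $\eta>ab$, the left side is strictly convex in $(X,Y)$. Its minimum is

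$$\frac{2\omega\eta-a^2\omega^2-b^2}{\eta^2-a^2b^2}\,\|P\|^2.$$

Since $a^2\omega^2+b^2=\omega^2+a^2b^2-N^2$, this fraction equals $\xi$ exactly when

$$N^2-\omega^2+2\omega\eta+(\xi-1)a^2b^2-\xi\eta^2=0.$$

Substitute the expressions for $N$ and $\eta$, both linear in $\omega$ and $ab$. The coefficients of $\omega^2$, $\omega ab$ and $a^2b^2$ are, respectively,

$$(1-\theta^2)\Big(-1+\frac{2-(1+\theta\mu)}{1-\theta\mu}\Big),\qquad2\theta^2\mu+2\theta-2\theta(1+\theta\mu),\qquad\theta^2\mu^2-1+\xi(1-\theta^2).$$

All three vanish. ∎

**Lemma 4.** *For $2\le t\le T$, we have $2\omega\nu_t\langle p_t,q_t\rangle+\Psi_t=\Psi_{t-1}$.*

*Proof.* Let $(\tilde q,\tilde p)=-\Sigma_{t-1}^{-1}(P_{t-1},Q_{t-1})$. Step 4 of the algorithm says that $u_t=\tilde p+\tilde q$. So $\omega p_t=\tilde p+r$ and $q_t=\tilde q-r$ for some $r$, and

$$(P_t,Q_t)=-\Sigma_t(\tilde q,\tilde p)+\nu_t(r,-r).$$

The subtraction formula for $\tanh$ gives $L+\mu=2\coth\delta=2(1-\tau_{t-1}\tau_t)/\nu_t$. Hence the coefficient in (8) equals $2/\nu_t$. Expanding,

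$$
\begin{aligned}
\Psi_t&=\Psi_{t-1}-2\nu_t\langle\tilde p,\tilde q\rangle-2\nu_t\langle r,\tilde q-\tilde p\rangle+2\nu_t\|r\|^2\\
&=\Psi_{t-1}-2\nu_t\langle\tilde p+r,\tilde q-r\rangle.\qquad∎
\end{aligned}
$$

*Proof of Theorem 3.* The function $F_0=F-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth. It therefore satisfies

$$F_0(y')\ge F_0(y)+\langle\nabla F_0(y),y'-y\rangle+\frac{\|\nabla F_0(y')-\nabla F_0(y)\|^2}{2(L-\mu)}.$$

We have $\nabla F_0=q/\beta$, $\;y/\beta=p(y)+\mu q(y)$ and $\beta^2(L-\mu)=L$. With $\phi(y)=F(y)-\frac\mu2(\|y\|^2+\|q(y)\|^2)$, the inequality becomes

$$\phi(y)\le\phi(y')+\langle q(y),\,p(y)-p(y')\rangle. \tag{9}$$

Write $x=x_T$. Sum (9) over the following pairs, where $1\le t\le T$.

| $(y,y')$ | $(x,0)$ | $(x,y_t)$ | $(y_t,x^*)$ | $(x,x^*)$ | $(c,x^*)$ |
|---|---|---|---|---|---|
| Weight | $a^2$ | $\omega\nu_t$ | $\omega\nu_t$ | $\omega\mu$ | $b^2$ |

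Since $\tau_T=\mu$, we have $\omega\sum_t\nu_t+\omega\mu=1-a^2$. Put $g=q(x)$, $w=\omega p(x^*)$, $P=P_T$ and $Q=Q_T$. The sum is

$$
\begin{aligned}
&\phi(x)+b^2\phi(c)-a^2\phi(0)-\omega^2\phi(x^*)\\
&\qquad\le\langle g,p(x)-P-\mu w\rangle-\langle Q,w\rangle+b^2\langle p(c),q(c)\rangle+\sum_t\omega\nu_t\langle p_t,q_t\rangle.
\end{aligned}
$$

Using $\nabla F(c)=0$ and $\Pi\nabla F(x^*)=0$, we compute

$$(F-\phi)(0)=\tfrac L2\|p(0)\|^2,\qquad(F-\phi)(c)=\tfrac L2\|q(c)\|^2=-\tfrac12\langle p(c),q(c)\rangle,$$

$$\omega^2(F-\phi)(x^*)=\tfrac12\langle w,\Lambda w\rangle.$$

Substitute these identities and $p(x)=x/\beta-\mu g$, and apply Lemmas 3 and 4. This gives

$$2\big(f(x)-f^*-a^2D-b^2\Gamma\big)\le\Xi-\Psi_T,$$

where

$$\Xi=\mu\|x\|^2-\mu\|g\|^2+2\langle g,\,x/\beta-P-\mu w\rangle-2\langle Q,w\rangle-\langle w,\Lambda w\rangle.$$

Both $\Xi$ and $\Psi_T$ split over the range and kernel of $\Pi$, so we compare them on each.

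On the range, $\Lambda=\mu$ and $x/\beta=P-Q$. Thus

$$\Xi=\mu\beta^2\|P-Q\|^2-\mu\|g+w\|^2-2\langle Q,g+w\rangle\le\mu\beta^2\|P-Q\|^2+L\|Q\|^2=\Psi_T.$$

On the kernel, $\Lambda=L$ and $x=0$. Thus

$$\Xi=-\langle(g,w),\Sigma_T(g,w)\rangle-2\langle(g,w),(P,Q)\rangle\le\Psi_T.\qquad∎$$

### A.3 Proof of Lemma 1

Write $u_j=\langle e_j,u\rangle$. Each edge of the path belongs to exactly one client, so

$$2\hat f(u)=\sum_{j=-T+1}^T\frac{\cosh(\delta)(u_{j-1}^2+u_j^2)-2u_{j-1}u_j}{2\sinh\delta}+\sum_{i=\pm}V(\langle n_i,u\rangle\cot\varphi).$$

The edge terms are nonnegative. Working in each client's basis gives

$$\hat f(0)=V(0)=\omega+\frac{sb}{2a},\qquad\min\hat f_i=\min V=-\frac{sa\omega^2}{2b}.$$

The reflection $e_j\mapsto e_{-j}$, $e'\mapsto e'$, $e''\mapsto-e''$ preserves $\hat f$ and $e_0^\perp$. It therefore fixes both the unconstrained and the constrained minimizer. At any point it fixes, $u_{\pm T}=v$ and $\langle n_\pm,u\rangle=v\tan\varphi$ for some $v$.

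For fixed $v$, each free interior coordinate is optimal when $u_{j-1}+u_{j+1}=2\cosh(\delta)u_j$. Without and with the constraint $u_0=0$, the solutions are

$$u_j=v\,\frac{\cosh(j\delta)}{\cosh(T\delta)}\qquad\text{and}\qquad u_j=v\,\frac{\sinh(|j|\delta)}{\sinh(T\delta)}.$$

By summation by parts, the sum over edges is $u_T(\cosh(\delta)u_T-u_{T-1})/\sinh\delta$. This equals $\theta v^2$ in the first case and $v^2/\theta$ in the second. Hence

$$\hat f^*=\min_v\Big[V(v)+\frac{\theta v^2}2\Big],\qquad\min_{e_0^\perp}\hat f=\min_v\Big[V(v)+\frac{v^2}{2\theta}\Big].$$

Let $N=1-a^2$. The frontier equation $N=\theta(\omega+sab)$ shows that the derivatives vanish at $v=1+sab/\omega$ and $v=N$, respectively. Substituting,

$$\hat f^*=\frac N{2\omega}-\frac{sab}2,\qquad\min_{e_0^\perp}\hat f=\omega a^2+\frac{sab}2+\frac{N\omega}2.$$

These values satisfy

$$\min_{e_0^\perp}\hat f=a^2\hat f(0)+\omega^2\hat f^*-b^2\min V,$$

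which is the claimed identity. The unconstrained minimizer has $v>0$, so $\hat D>0$ and $\hat\Gamma\ge\theta v^2/2>0$. ∎

### A.4 Proofs of Lemma 2 and Corollary 1

Let $r=\kappa_0/\kappa=h(\mu)/h(L)$, so that $b_\Delta^2=(r-1)^2/(4r)$. Equip tuples with the inner product $\mathbb E_i\langle y^i,A_i\tilde y^i\rangle$. The operator $S=(h(A_i))_i$ is self-adjoint and positive definite, with condition number at most $r$.

Put $e=(\tilde x-c_i)_i$ and $e^*=(x^*-c_i)_i$. The definition of $\tilde x$ gives $\langle Se,e-e^*\rangle=0$. The Kantorovich inequality followed by Cauchy–Schwarz gives

$$\frac{2\sqrt r}{1+r}\,\|Se\|\|e\|\le\langle Se,e\rangle\le\|Se\|\|e^*\|.$$

Since $\|e^*\|^2=2\Gamma$ and $\|e\|^2=2\Gamma+2(f(\tilde x)-f^*)$, we obtain $f(\tilde x)-f^*\le b_\Delta^2\Gamma$. Equality holds for two scalar clients with curvatures $\mu,L$, minimizers $1,-1$, and weights proportional to $Lh(L),\mu h(\mu)$. This proves Lemma 2.

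By Theorem 1, the pair $(0,b_\Delta)$ is attainable exactly when

$$b_\Delta\ge\frac1{\sinh(T\delta)}=\frac{2\rho_0^T}{1-\rho_0^{2T}},$$

that is, when $\Delta\ge\rho_0^T$. Finally,

$$\frac{\log\Delta}{\log\rho_0}=\frac{\operatorname{artanh}\sqrt{\kappa/\kappa_0}}{\operatorname{artanh}\sqrt{1/\kappa_0}}.$$

The function $\operatorname{artanh}(x)/x$ increases from $1$ and is less than $1.1$ at $x=1/2$. This gives the two estimates. ∎

## B Proof of Theorem 4

We use the following published facts. Let $\sigma$ be the rotation-invariant law on symmetric orthogonal $d\times d$ matrices of trace zero.

- **Concentration** (Meckes, 2019, Theorem 5.17). If $g$ is $\ell$-Lipschitz on $SO(d)$ in the Frobenius norm, then under Haar measure $\Pr(g\ge\mathbb Eg+u)\le\exp(-(d-2)u^2/(24\ell^2))$.
- **Asymptotic freeness** (Collins and Śniady, 2006). For independent $J,J'\sim\sigma$ and fixed $m\ge1$, we have $\mathbb E\operatorname{tr}((JJ')^m)=o(d)$.

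We also use the Donsker–Varadhan inequality

$$\mathbb E_{\mathbb P}\,g\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}\,e^g.$$

Applied to a multiple of an indicator, it shows that

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=o(d)\ \text{ and }\ \mathbb Q(\mathcal A)\le e^{-\Omega(d)}\quad\Longrightarrow\quad\mathbb P(\mathcal A)\to0. \tag{10}$$

### B.1 The Random Population

Fix $r\in(0,1)$. Until Section B.3, implicit constants may depend on $r$ and on the template. Let $\mathcal N$ denote the standard Gaussian law.

For each client $i$, define an auxiliary law $\mathbb Q_i$ of a pair $(J,G)$ with $G\in\mathbb R^{d\times k}$. First draw $J\sim\sigma$. Then, for each vector $w$ in an orthonormal eigenbasis of $\hat J_i$, independently draw $Gw$ from the centered Gaussian with covariance $I\pm rJ$. The sign is the eigenvalue of $w$. The density of $\mathbb Q_i$ with respect to $\sigma\otimes\mathcal N$ is

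$$K_i(J,G)=(1-r^2)^{-dk/4}\exp\frac{r\operatorname{tr}(G^\top JG\hat J_i)-r^2\|G\|_F^2}{2(1-r^2)},$$

which does not depend on the eigenbasis. Put $Z_i(G)=\int K_i(J,G)\,d\sigma(J)$.

The actual law $\mathbb P$ is as follows. Draw $G\sim\mathcal N$. Given $G$, draw $J_+$ and $J_-$ independently, with densities $K_i(\cdot,G)/Z_i(G)$ with respect to $\sigma$. Define $f_i$ by (6), with $J_i$ in place of $\hat J_i$ and

$$\tilde n_i=\frac{(I+J_i)Gn_i}{\|(I+J_i)Gn_i\|}$$

in place of $n_i$. Since $J_i\tilde n_i=\tilde n_i$, this population belongs to the required class almost surely. The loss $f_i$ is determined by $J_i$ and $Gn_i$.

**Lemma 5.** *The $\mathbb P$-law of $(J_i,G)$ has KL divergence $O(\sqrt d)$ from $\mathbb Q_i$.*

*Proof.* The divergence is $-\mathbb E_{\mathcal N}\log Z_i(G)$. Let

$$\varrho(G)=\|(G^\top G)^{1/2}-\sqrt d\,I\|_F\le d^{-1/2}\|G^\top G-dI\|_F.$$

Under both $\mathcal N$ and $\mathbb Q_i$, the entries of $G^\top G-dI$ have mean zero and variance $O(d)$. So $\mathbb E\varrho^2=O(1)$ under both laws. Since $Z_i$ is the density of $G$ under $\mathbb Q_i$, Markov's inequality gives a matrix $G_0$ with $\varrho(G_0)=O(1)$ and $Z_i(G_0)\ge1/2$.

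The function $Z_i$ is invariant under left multiplication by orthogonal matrices. By polar decomposition, for each $G$ we may therefore assume $\|G-G_0\|_F\le\varrho(G)+O(1)$. Uniformly in $J$,

$$|\log K_i(J,G)-\log K_i(J,G_0)|=O\big(\|G-G_0\|_F(\|G\|_F+\|G_0\|_F)\big).$$

The same bound holds for $\log Z_i$. Taking expectations proves the lemma. ∎

### B.2 Information Bounds

For a subspace $W\subseteq\mathbb R^k$, let $G_W$ be the restriction of $G$ to $W$. Entropies $H$ and mutual informations $I(\cdot\,;\cdot)$ are taken under $\mathbb P$. For a discrete variable $M$, the quantity

$$I(G;M\mid G_W)=H(M\mid G_W)-H(M\mid G)$$

can only decrease as $W$ grows.

**Lemma 6.** *Let $U$ be a $\hat J_i$-invariant subspace, and let $M$ be a random variable with $2^{o(d^2)}$ possible values. Then*

$$I(G;M\mid G_U)\le2I(G;M\mid G_U,J_i)+o(d).$$

*Proof.* Write $R=G_U$, $Y=G_{U^\perp}$ and $J=J_i$. Under $\mathbb P$, the variable $Y$ is standard Gaussian and independent of $R$. Under $\mathbb Q_i$, it is independent of $R$ given $J$, because $U$ is invariant. Let $k_J$ be its conditional density under $\mathbb Q_i$, with respect to $\mathcal N$.

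Define a law $\mathbb Q'$ by drawing $(M,R,J)$ from $\mathbb P$ and then $Y$ from $k_J$. The chain rule and Lemma 5 give

$$\mathcal K:=\mathrm{KL}(\mathbb P_{M,R,J,Y}\|\mathbb Q')\le I(G;M\mid R,J)+O(\sqrt d).$$

Let $\pi$ be the density of $Y$ given $(M,R)$ under $\mathbb Q'$, again with respect to $\mathcal N$. By data processing and Donsker–Varadhan,

$$I(G;M\mid R)\le\mathcal K+\mathbb E_{\mathbb P}\log\pi\le2\mathcal K+\log\mathbb E_{\mathbb Q'}\pi.$$

It remains to show that $\mathbb E_{\mathbb Q'}\pi\le e^{o(d)}$.

Let $(J',G')$ be a conditionally independent copy of $(J,G)$ given $(M,R)$, under $\mathbb P$. A Gaussian integral gives

$$\mathbb E_{\mathbb Q'}\pi=\mathbb E\int k_Jk_{J'}\,d\mathcal N=\mathbb E\exp\big(\dim(U^\perp)\,\Phi(J,J')\big),$$

where

$$\Phi(J,J')=-\frac12\log\det(I-r^2JJ')=\sum_{m\ge1}\frac{r^{2m}}{2m}\operatorname{tr}((JJ')^m).$$

The integral converges because both covariances are smaller than $2I$.

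The series shows that $|\Phi|=O(d)$ and that $\Phi(J,\cdot)$ is $O(\sqrt d)$-Lipschitz in the Frobenius norm. Its $\sigma$-mean does not depend on $J$, and is $o(d)$ by asymptotic freeness and dominated convergence. A sample from $\sigma$ is $OJ_0O^\top$ with $O$ Haar in $SO(d)$, and this map is $2$-Lipschitz in $O$. So for each fixed $\epsilon>0$, concentration gives

$$\sup_J\ \sigma\{J':\Phi(J,J')>\epsilon d\}\le e^{-\Omega(d^2)}.$$

We transfer this bound to the actual pair. On the event $\|G'\|_F^2\le d^{3/2}$, the density of $J'$ given $G'$ is at most $e^{O(d^{3/2})}$. Hence for every set $\mathcal B$ and every value $m$ of $M$,

$$\mathbb P\big(M=m,\ J'\in\mathcal B,\ \|G'\|_F^2\le d^{3/2}\mid R\big)\le e^{O(d^{3/2})}\sigma(\mathcal B).$$

Take $\mathcal B=\{J':\Phi(J,J')>\epsilon d\}$, integrate over $J$ given $(m,R)$, and sum over $m$. Adding the chi-squared tail of $\|G'\|_F^2$ gives

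$$\mathbb P(\Phi>\epsilon d)\le2^{o(d^2)}e^{O(d^{3/2})-\Omega(d^2)}+e^{-\Omega(d^{3/2})}=e^{-\Omega(d^{3/2})}.$$

As $|\Phi|=O(d)$, we conclude that $\mathbb E_{\mathbb Q'}\pi\le e^{k\epsilon d}+o(1)$ for every $\epsilon>0$. ∎

By fixing the shared randomness, it suffices to treat deterministic protocols. Let $M_t^i$ be client $i$'s message in round $t$, and let $\mathcal T_t$ be the transcript of the first $t$ rounds. Define

$$W_0=\{0\},\qquad W_t=\operatorname{span}\{e_j:T-t<|j|\le T\}\quad(1\le t\le T).$$

Then $W_1=\operatorname{span}\{e',e''\}$ and $W_T=e_0^\perp$. For $0\le t<T$, the subspace

$$U_t^i=W_t+\hat J_iW_t+\operatorname{span}\{n_i\}$$

is $\hat J_i$-invariant and lies in $W_{t+1}$.

**Lemma 7.** *For $0\le t\le T$, we have $I_t:=I(G;\mathcal T_t\mid G_{W_t})=o(d)$.*

*Proof.* Clearly $I_0=0$. We show that $I_{t+1}\le4I_t+o(d)$.

Given $G$, the pairs $(J_+,J_-)$ producing a given transcript form a product set. So $J_+$ and $J_-$ remain independent given $(G,\mathcal T_t)$.

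Fix a client $i$, let $j$ be the other client, and put $R=G_{U_t^i}$. Each message of client $i$ is determined by $R$, $J_i$ and the preceding transcript. Therefore

$$
\begin{aligned}
I(G;\mathcal T_t,M_{t+1}^i\mid R,J_i)&=\sum_{l\le t}\big[H(M_l^j\mid R,J_i,\mathcal T_{l-1})-H(M_l^j\mid G,\mathcal T_{l-1})\big]\\
&\le\sum_{l\le t}I(G;M_l^j\mid R,\mathcal T_{l-1})\\
&\le I(G;\mathcal T_t\mid R)\le I_t.
\end{aligned}
$$

Lemma 6 and the inclusion $U_t^i\subseteq W_{t+1}$ now give

$$I(G;\mathcal T_t,M_{t+1}^i\mid G_{W_{t+1}})\le2I_t+o(d).$$

The two new messages are independent given $(G,\mathcal T_t)$. By subadditivity of entropy, $I_{t+1}$ is at most the sum of these two informations. ∎

### B.3 Completing the Proof

Put $\zeta=\sqrt{1-r}$ and $\bar G=G/\sqrt d$. We claim that with probability tending to one,

$$\|\bar G^\top\bar G-I\|\le\zeta,\qquad\|J_i\bar G-\bar G\hat J_i\|_F\le2\sqrt k\,\zeta,\qquad|\langle\bar Ge_0,x_T\rangle|\le\zeta\|x_T\|. \tag{11}$$

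The first bound is the law of large numbers.

For the second, $\|JG-G\hat J_i\|_F^2/(4\zeta^2)$ is chi-squared with $kd/2$ degrees of freedom under $\mathbb Q_i$. It exceeds $kd$ with probability $e^{-\Omega(d)}$. Now apply Lemma 5 and (10).

For the third, $Ge_0$ is independent of $G_{W_T}$, so $I(Ge_0;\mathcal T_T)\le I_T=o(d)$. If $Ge_0$ and $\mathcal T_T$ were independent, the bound would fail with probability at most $2e^{-\zeta^2d/2}$. Apply (10) again.

Assume (11) with $\zeta$ small. From here on, implicit constants depend only on the template. We have $\tilde n_i=\bar Gn_i+O(\zeta)$. So, uniformly for $u$ in any fixed bounded set,

$$f_i(\bar Gu)=\hat f_i(u)+O(\zeta),\qquad\nabla f_i(\bar Gu)=\bar G\,\nabla\hat f_i(u)+O(\zeta).$$

Apply this at the minimizers of $\hat f_i$ and $\hat f$, and use strong convexity. It follows that $\min f_i$ and $f^*$, and hence $D$ and $\Gamma$, are within $O(\zeta)$ of their template values.

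Finally, let $\hat u$ minimize $\hat f$ on $e_0^\perp$, so that $\nabla\hat f(\hat u)$ is a multiple of $e_0$. Put $z=x_T-\bar G\hat u$. By strong convexity and (11),

$$
\begin{aligned}
f(x_T)&\ge f(\bar G\hat u)+\langle\nabla f(\bar G\hat u),z\rangle+\tfrac\mu2\|z\|^2\\
&\ge\hat f(\hat u)-O(\zeta)(1+\|z\|)+\tfrac\mu2\|z\|^2\\
&\ge\hat f(\hat u)-O(\zeta).
\end{aligned}
$$

Lemma 1 gives $f(x_T)-f^*\ge a^2\hat D+b^2\hat\Gamma-O(\zeta)$. Choosing $r$ close enough to $1$ proves Theorem 4. ∎
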